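# Fault-Tolerant Facility Location Without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fault-tolerant facility location, in which client $j$ must be assigned to $r_j$ distinct open facilities, for an *arbitrary* nonnegative matrix of assignment costs. Let $\rho$ be the integrality gap of ordinary uncapacitated facility location on this matrix, maximized over all opening costs and client weights. We show that $\rho$ alone controls the fault-tolerant problem.

Our main result is that a small gap, which concerns only the total cost, forces the existence of nearby *backup facilities* for every client. Any fractional opening vector can be rounded at $O(\rho^2)$ times its opening cost so that, for every client, radius $t$ and integer $q$, if the client had $q$ fractional facilities within cost $t$, then it has $q$ open facilities within cost $2^{O(\rho)}t$. Given $\rho$, the rounding takes expected polynomial time. The exponential dependence is necessary. It follows that a family of cost matrices has bounded gap if and only if it admits the backups that metric algorithms obtain by clustering.

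We also give one randomized algorithm that is an $O(\rho)$-approximation for fault-tolerant facility location on every matrix and for all requirements, without being told $\rho$. The hidden constants are absolute but large, and we do not improve the known ratios for metric costs.

## 1 Introduction

In the uncapacitated facility location (UFL) problem there is a set $\mathcal F$ of $n$ facilities and a set $\mathcal D$ of clients. Opening facility $i$ costs $f_i$, serving client $j$ from $i$ costs $c_{ij}$, and we want to serve all clients at minimum total cost. In the fault-tolerant version (FTFL), client $j$ must be served by $r_j$ distinct open facilities.

When $c$ is a metric, fault tolerance changes the approximation ratio by only a constant factor. The algorithm of Swamy and Shmoys [20] shows why. Opening facilities at random serves most clients well. In addition, a clustering step gives *every* client $r_j$ backup facilities at a bounded distance, in case the random choices fail. The backups come from the triangle inequality.

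Assignment costs are often not metric. They may be powers of distances, or travel times from facilities of different speeds, and some assignments may be forbidden. Suppose that, for whatever reason, the LP relaxation of UFL is good for a given matrix. Must the relaxation of FTFL be good as well? And must backups exist, or are they special to metrics? We answer both questions for every matrix.

To be precise, fix $c\in[0,\infty]^{\mathcal F\times\mathcal D}$. An *instance over $c$* consists of opening costs $f_i\ge0$, client weights $w_j\ge0$ and integer requirements $r_j\ge1$. Clients of weight zero are regarded as absent, and $0\cdot\infty=0$. The standard relaxation is

$$\min\ \sum_i f_iy_i+\sum_j w_j\sum_i c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_i x_{ij}\ge r_j\ \ \forall j,\qquad 0\le x_{ij}\le y_i\le1\ \ \forall i,j.\tag{LP}$$

We consider only instances for which (LP) has a solution of finite cost. Let $\mathsf{gap}(c)$ be the least $\rho\ge1$ such that every instance over $c$ *with all $r_j=1$* has an integer solution of cost at most $\rho$ times the LP optimum. Opening all $i$ with $y_i\ge1/n$ shows that $\mathsf{gap}(c)\le n$.

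For a vector $v$ and a set $A$ we write $v(A)=\sum_{i\in A}v_i$. For $O\subseteq\mathcal F$, let $c_q(j,O)$ be the $q$-th smallest of the costs $c_{ij}$ with $i\in O$, or $\infty$ if $|O|<q$. Put $c(j,O)=c_1(j,O)$. The fractional counterpart, for $y\in[0,1]^{\mathcal F}$, is

$$\tau_q(j,y)=\min\big\{t:\ y(\{i:c_{ij}\le t\})\ge q\big\},$$

which is $\infty$ if there is no such $t$.

Let $\rho=\mathsf{gap}(c)$. Our main result (Theorem 6.2) is that for all $f\ge0$ and $y\in[0,1]^{\mathcal F}$ there is a set $O$ with

$$f(O)\le O(\rho^2)\,f\cdot y\qquad\text{and}\qquad c_q(j,O)\le 2^{O(\rho)}\,\tau_q(j,y)\quad\text{for all } j \text{ and } q.$$

The hypothesis concerns one facility per client and a sum over clients. The conclusion holds for each client and each requirement, with no dependence on the size of the matrix. The factor $2^{O(\rho)}$ cannot be replaced by $2^{o(\rho)}$, even if the opening factor is allowed to be any function of $\rho$. The opening factor must be $\Omega(\rho)$, and we do not know whether the square is needed.

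Our second result (Theorem 5.2) is a randomized $O(\rho)$-approximation algorithm for FTFL, measured against (LP). It is given neither $\rho$ nor a rounding procedure for UFL. Both results yield bicriteria guarantees for problems with a bound on the number of facilities (Section 7).

**Related Work.** Shmoys, Tardos and Aardal [19] obtained the first constant factor for metric UFL by combining clustering with the filtering technique of Lin and Vitter [14]. Chudak and Shmoys [6] added randomized rounding and kept the cluster facilities as backups. The metric integrality gap is now known to be $1.463\ldots$, by work of Hajiaghayi, Mahdian and Mirrokni [9] that builds on [17]. For unrestricted costs the worst-case ratio is logarithmic [10].

Jain and Vazirani [13] introduced metric FTFL. Their algorithm raises the requirements one unit at a time and loses a factor logarithmic in $\max_j r_j$. Constant factors were obtained by Guha, Meyerson and Munagala [7] (2.408), Swamy and Shmoys [20] (2.076), and Byrka, Srinivasan and Swamy [2] (1.725). Hajiaghayi et al. [8] gave a constant factor for metric fault-tolerant $k$-median. All of these analyses use the triangle inequality.

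When $c_{ij}\in\{0,\infty\}$, UFL is set cover and FTFL is set multicover. Chekuri, Clarkson and Har-Peled [5] extended particular geometric set cover techniques to multicover. Bansal and Pruhs [1] did the same for the quasi-uniform sampling of [21, 4]. These results assume bounds on VC-dimension, union complexity or cell complexity. They do not apply to the balls of a general metric, which can form an arbitrary set system.

The work closest to ours in technique is that of Pálvölgyi [18], who bounds the weighted transversal gap of hereditarily 2-colorable hypergraphs. His proof samples from a fractional solution, rounds costs to powers of two, and controls dual packings simultaneously for all labelings of the sample. Lemma 5.1 is an argument of the same kind, extended to assignment costs. In a covering problem every client is served at cost zero, so the passage from the total cost to individual clients, which is our main subject, does not arise there. We know of no earlier bound for general matrices, for either of our questions, that depends on $\mathsf{gap}(c)$ alone.

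**Our Techniques.** Our algorithm forms no clusters. It opens the facilities with large $y_i$, as in [20], samples the others independently, solves an LP for what remains, and repeats. The difficulty is to show that the remaining LP is much cheaper than the original one.

We first prove this for unit requirements, when a client may leave the process by paying its current assignment cost. The gap assumption lets us replace the sample by a much smaller subset. That subset carries too little information to single out a dual solution that avoids the rest of the sample. This is a form of sample compression [15]. To handle a requirement of about $s$, we cut the sample into $16s$ disjoint pieces and take a vote among them. The error decays exponentially in $s$, so a single sample serves all requirements and there is no logarithmic loss.

The main new step removes the option of leaving at a high cost. Markov's inequality shows that each client rarely does so. But there may be arbitrarily many clients, and after each sample the unlucky ones could still be expensive to serve. We therefore *plant* a few facilities near an unlucky client. This produces a smaller instance in which the client's bad luck has probability $2^{-O(\rho)}$, too large for a good solution to ignore. A second-moment computation shows that the planting is hard to detect. Planting and second moments are also combined, for another purpose, in the proof of the spread lemma by Mossel et al. [16].

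## 2 Backups give a small gap

We begin with the easy direction, which uses standard ideas [14, 19, 6]. For $K,\sigma\ge1$, say that $c$ has *$(K,\sigma)$-backups* if for all $f\ge0$ and $y\in[0,1]^{\mathcal F}$ there is a set $N$ with $f(N)\le K\,f\cdot y$ and $c(j,N)\le\sigma\,\tau_1(j,y)$ for every $j$. We call $\sigma$ the *stretch*. For a vector $v\ge0$, a *$v$-sample* contains each facility $i$ independently with probability $1-e^{-v_i}$.

**Lemma 2.1** *Let $(x,y)$ be feasible for (LP), let $C_j=\sum_ic_{ij}x_{ij}$, and let $\hat y_i=\min(1,2y_i)$. Then $\sum_{q=1}^{r_j}\tau_q(j,\hat y)\le2C_j$ for every client $j$ of the instance.*

**Proof :** Fix $t\ge0$ and let $B=\{i:c_{ij}\le t\}$. Suppose that $b$ facilities of $B$ have $y_i\ge\frac12$, and that the others have total $y$-value $v$. The number of $q\le r_j$ with $\tau_q(j,\hat y)>t$ is $k=\max(0,\,r_j-b-\lfloor2v\rfloor)$. If $k\ge1$, then $r_j-b\ge1$, and so

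$$2\sum_{i\notin B}x_{ij}\ \ge\ 2(r_j-b-v)\ \ge\ k+(r_j-b-1)\ \ge\ k.$$

The left side is also at least $k$ when $k=0$. Integrating over $t$ proves the lemma. ■

**Theorem 2.2** *If $c$ has $(K,\sigma)$-backups, then $\mathsf{gap}(c)\le\max(4,\ 2K+2\ln\sigma)$.*

**Proof :** Let $(x,y)$ be feasible with all $r_j=1$, and let $\tau_j=\tau_1(j,\hat y)\le2C_j$. Open the backups for $\hat y$ together with a $(\ln\sigma)\hat y$-sample. The expected opening cost is at most $2(K+\ln\sigma)f\cdot y$. The sample misses $\{i:c_{ij}\le\tau_j\}$ with probability at most $1/\sigma$. So the expected assignment cost of $j$ is at most $\tau_j+\sigma\tau_j/\sigma\le4C_j$. ■

**Remark 2.3** The following example limits any converse. Take $2t$ facilities and one client for each $t$-subset of them. Let $c_{ij}=1$ if $i$ lies in the subset of $j$, and $c_{ij}=\sigma>1$ otherwise. A cheapest facility provides $(1,\sigma)$-backups, so $\mathsf{gap}(c)\le4+2\ln\sigma$ for every $t$. Now let $f_i=1$ and $y_i=1/t$, so that $f\cdot y=2$. Any set with stretch less than $\sigma$ has more than $t$ facilities. Thus an opening factor that depends only on the gap requires a stretch exponential in the gap.

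With $\sigma=\infty$ the gap is at most $2t$, and finite stretch requires an opening factor above $t/2$. So the opening factor must be at least linear in the gap.

## 3 The converse: an overview

A *demand* $d$ consists of a client $j_d$ and a finite radius $\tau_d$. Its *ball* is $B_d=\{i:c_{ij_d}\le\tau_d\}$. It also has a *price* $g_{di}\in[0,\infty]$ for each facility $i$, and a finite *budget* $\beta_d\ge 0$ such that $g_{di}\le\beta_d$ for $i\in B_d$. Let $g_d^{(r)}(S)$ be the $r$-th smallest price in $S$, or $\infty$ if $|S|<r$, and put $g_d(S)=g_d^{(1)}(S)$. In Section 5 the prices are assignment costs. In Section 6 they are $0$ within the permitted stretch and $\infty$ beyond it.

A *weighting* of a finite list of demands consists of a vector $u\in\mathbb R_+^{\mathcal F}$ and, for each $d$, a vector $a_d$ supported on $B_d$ with $0\le a_d\le u$ and $a_d(\mathcal F)\le1$. Let $S$ be a $\kappa u$-sample. An *$(\eta,\varepsilon)$-rule* assigns to each outcome of $S$ numbers $\xi_i,z_d\in[0,1]$ with the following properties.

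**P1.** For every outcome and every $d$, we have $\sum_ia_{di}(1-\xi_i)\le\eta+z_d$.

**P2.** For every $i$, we have $\mathrm E[\xi_i]\le\varepsilon$.

**P3.** For every $d$, we have $\mathrm E[z_d\,g_d(S)]\le\beta_d$.

Here $\xi_i$ is the extent to which facility $i$ is kept for the next round, and $z_d$ is the extent to which $d$ leaves and pays its current price. So few facilities are kept, yet they carry most of the weight of every demand that stays.

We call a list of demands *$\kappa$-samplable* if every weighting admits a $(\frac14,\frac1{64})$-rule for the $\kappa u$-sample. Section 4 turns this property, which does not mention requirements, into a rounding algorithm for arbitrary requirements. Rules are used only in the analysis. We obtain them by a minimax argument, in the spirit of [3].

**Lemma 3.1** *Fix a weighting. For positive numbers $\gamma_i$ and $w_d$, write $|\lambda|=\sum_d\lambda_d$ and define*

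$$V(S)=\max\Big\{\sum_i\min\Big(\gamma_i,\sum_d\lambda_da_{di}\Big)-\eta|\lambda|\ :\ 0\le\lambda_d\le w_d\,g_d(S)\ \ \forall d\Big\}.$$

*If $\mathrm E[V(S)]\le\varepsilon\gamma(\mathcal F)+\sum_dw_d\beta_d$ for all positive $\gamma$ and $w$, then an $(\eta,\varepsilon)$-rule exists.*

**Proof :** Consider minimizing $\sum_i\gamma_i\xi_i+\sum_dw_dg_d(S)z_d$ subject to P1, with $z_d$ fixed to $0$ when $g_d(S)=\infty$. This LP is feasible, since we may take $\xi=1$ and $z=0$. Dropping the bounds $z_d\le1$ does not change its value. Dualizing P1 with multipliers $\lambda_d$ shows that this value is $V(S)$.

The assignments of a feasible $(\xi,z)$ to every outcome form a polytope. Hence the achievable vectors $\big((\mathrm E[\xi_i])_i,(\mathrm E[z_dg_d(S)])_d\big)$ form a compact convex set. Suppose that none of them is coordinatewise at most $\big((\varepsilon)_i,(\beta_d)_d\big)$. Then some nonnegative $(\gamma,w)$ has a strictly larger inner product with all of them than with this target. By compactness we may perturb $(\gamma,w)$ to be positive, which contradicts the hypothesis. ■

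## 4 Algorithm details

The input consists of opening costs $f$, a vector $y\in[0,1]^{\mathcal F}$, a parameter $\kappa\ge1$, and a list of demands with integer requirements $q_d\ge1$ such that $y(B_d)\ge q_d$. The algorithm uses the prices but not the budgets.

Initially the set $O$ of open facilities is empty and all demands are *active*. We maintain that $y\in[0,1]^{\mathcal F}$ is zero on $O$, and that $y(B_d)\ge q_d-|B_d\cap O|$ for every active $d$. While some demand is active, we perform the following round.

**R1.** Open every $i$ with $y_i\ge\frac18$ and set its $y_i$ to $0$. Let $r_d=q_d-|B_d\cap O|$. Deactivate each $d$ with $r_d\le0$.

**R2.** Open a $32\kappa y$-sample $S$. Deactivate each $d$ with $|B_d\cap S|\ge r_d$.

**R3.** Solve the following LP over the active demands, with $z_d$ fixed to $0$ if its coefficient is infinite:

$$\min\ 64\kappa\,f\cdot y'+2\sum_dg_d^{(r_d)}(S)\,z_d\quad\text{s.t.}\quad y'(B_d)\ge2r_d(1-z_d)\ \ \forall d,\quad 0\le y',z\le1,\quad y'=0\text{ on }O.\tag{1}$$

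Deactivate each $d$ with $z_d>\frac12$; we say that $d$ *pays* $g_d^{(r_d)}(S)$. Set $y\leftarrow y'$.

Steps R1 and R3 clearly maintain the invariant. Program (1) is always feasible. Indeed, a demand that survives R2 has $y(B_d\setminus S)\ge\frac78r_d$, so we may take $z=0$ and $y'=8y$ outside $O$. In particular, no demand ever pays an infinite price.

**Lemma 4.1** *In each round, each active demand is deactivated with probability at least $\frac12$.*

**Proof :** After R1 all $y_i<\frac18$, so $i$ is sampled with probability at least $1-e^{-8y_i}\ge5y_i$. For an active $d$, the variable $|B_d\cap S|$ therefore has mean $\mu\ge5r_d$ and variance at most $\mu$. By Chebyshev's inequality, it is below $r_d$ with probability at most $\mu/(0.8\mu)^2<\frac12$. ■

Thus the expected number of rounds is logarithmic in the number of demands. The data of (1) do not involve the previous $y$, so the algorithm runs in expected polynomial time for every $\kappa$.

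**Lemma 4.2** *Suppose that the demands are $\kappa$-samplable, and condition on the state after R1. The expected optimum of (1) is at most $32\kappa\,f\cdot y+32\sum_{d\text{ active}}\beta_d$.*

**Proof :** We construct a feasible solution of (1). Give each facility an independent exponential clock of rate $32\kappa y_i$, and let $S$ consist of the facilities whose clocks ring by time $1$. For an active $d$, let $a_d$ be the restriction of $y$ to $B_d$, divided by $y(B_d)$. Then $a_d(\mathcal F)=1$ and $a_d\le y/r_d$.

Fix $s\in\{1,2,4,\dots\}$ and consider the active demands with $s/2<r_d\le s$. Cut $[0,1]$ into $T=16s$ equal intervals, and let $S^t$ be the set of facilities that ring in the $t$-th interval. Let $u^t$ and $a_d^t$ be the restrictions of $2y/s$ and $a_d$ to the facilities that have not rung earlier. Giving all other demands the zero vector, we obtain a weighting. Conditioned on the past, $S^t$ is a $\kappa u^t$-sample. Apply a $(\frac14,\frac1{64})$-rule to it to get $(\xi^t,z^t)$, and let $(\bar\xi,\bar z)$ be the average over $t$.

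Let $X_s=\{i:\bar\xi_i\ge\frac14\}$. By P2 and convexity, the conditional expectation of $64^{\xi_i^t}$ given the past is at most $2$. Hence

$$\Pr[i\in X_s]\le2^T\,64^{-T/4}=2^{-8s}.$$

So $X=\bigcup_sX_s$ contains each facility with probability at most $\frac1{255}$. Set $y'=8y$ on $X\setminus S$ and $y'=0$ elsewhere. Then $\mathrm E[64\kappa f\cdot y']\le32\kappa f\cdot y$.

Now let $d$ survive R2, and let $s$ be its scale. Since $|B_d\cap S|<r_d$, we have $a_d(S)\le\frac18$. Averaging P1 over $t$ gives

$$\sum_{i\notin S}a_{di}(1-\bar\xi_i)\le\tfrac14+\bar z_d.$$

If $\bar z_d\le\frac18$, this implies $a_d(\mathcal F\setminus(S\cup X))\le\frac12$. Then $a_d(X\setminus S)\ge\frac38$ and $y'(B_d)\ge3r_d$, so we may set $z_d=0$.

Otherwise we set $z_d=1$. In this case $\sum_tz_d^t>2s$. The sets $S^t$ are disjoint, so fewer than $r_d\le s$ of them satisfy $g_d(S^t)<g_d^{(r_d)}(S)$. Therefore $\sum_tz_d^t\,g_d(S^t)\ge s\,g_d^{(r_d)}(S)$. By P3, the expected contribution of $d$ to the objective of (1) is at most $2T\beta_d/s=32\beta_d$. ■

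**Theorem 4.3** *If the demands are $\kappa$-samplable, then the algorithm returns a set $O$ with*

$$\mathrm E\Big[f(O)+\sum_dg_d^{(q_d)}(O)\Big]\le64\kappa\,f\cdot y+65\sum_d\beta_d .$$

**Proof :** Let $A_t$ be the expectation of $32\kappa f\cdot y$ at the start of round $t$. Let $b_t$ be the expected total budget of the demands active at that time, and let $P_t$ be the expected total payment in the round. A round that is not executed contributes zero.

The expected opening cost of round $t$ is at most $A_t$. Lemma 4.2 gives $2A_{t+1}+P_t\le A_t+32b_t$, and Lemma 4.1 gives $b_{t+1}\le b_t/2$. Summing over any initial sequence of rounds, we get $\sum_t(A_t+P_t)\le2A_1+64b_1$.

A demand deactivated in R1 or R2 has $q_d$ open facilities in its ball, so $g_d^{(q_d)}(O)\le\beta_d$. A demand deactivated in R3 has $q_d-r_d$ open facilities in its ball that lie outside $S$. For such a demand, $g_d^{(q_d)}(O)$ is at most $\beta_d$ plus its payment. Adding these bounds proves the theorem. ■

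## 5 An $O(\rho)$-approximation algorithm

From now on $\rho=\mathsf{gap}(c)$. We use the gap in the following form. Suppose that $y\in[0,1]^{\mathcal F}$ and $w_d\ge0$, and that $y(B_d)\ge1$ whenever $w_d>0$. Then for every $f\ge0$ there is a set $N$ *contained in the support of $y$* such that

$$f(N)+\sum_dw_d\,c(j_d,N)\le\rho\Big(f\cdot y+\sum_dw_d\tau_d\Big).\tag{2}$$

To see this, give each client the total weight of its demands, and make the facilities outside the support prohibitively expensive.

**Lemma 5.1** *Give each demand the prices $g_{di}=c_{ij_d}$ and the budget $\beta_d=2\rho\tau_d$. Let $\eta,\varepsilon\in(0,1)$ and $\kappa\ge32\rho\ln(16/\varepsilon)/(\eta\varepsilon)$. Then every weighting admits an $(\eta,\varepsilon)$-rule for the $\kappa u$-sample.*

**Proof :** We verify the condition of Lemma 3.1. Facilities with $u_i=0$ play no role, and we ignore them. Put $f_i=\gamma_i/u_i$ and

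$$x_i(\lambda)=\min\Big(f_i,\sum_d\lambda_d\frac{a_{di}}{u_i}\Big),\qquad\Lambda(Q)=\{\lambda:\ 0\le\lambda_d\le w_d\,c(j_d,Q)\ \ \forall d\}.$$

The set $\Lambda(Q)$ shrinks as $Q$ grows. Let $M_i$ be independent Poisson variables with means $\kappa u_i$, and let $S=\{i:M_i\ge1\}$.

Let $\varphi_l=2^{1-l}\max_if_i$, and partition the facilities into the classes $F_l=\{i:\varphi_l/2<f_i\le\varphi_l\}$ for $l=1,\dots,L$. A subscript such as $\le l$ restricts a set to the indicated classes. Define

$$G_l(\lambda)=\sum_{i\in F_{\le l}}\frac{2M_i}{\kappa}x_i(\lambda)+\sum_{i\in F_{>l}}u_ix_i(\lambda)-\eta|\lambda| .$$

For $Q\subseteq F_{\le l}$, let $\Psi_l(Q)$ be the maximum of $G_l$ over $\Lambda(Q\cup S_{>l})$. Such maxima are attained because $x_i(\lambda)$ is bounded and $\eta>0$. We have $\Psi_0(\emptyset)=V(S)$.

*Replacing one class at a time.* For $l\ge1$ and $Q\subseteq F_{\le l}$, let $\lambda^{l,Q}$ maximize $G_{l-1}$ over $\Lambda(Q\cup S_{>l})$. Neither this objective nor this domain involves the variables $M_i$ with $i\in F_l$. We choose the maximizer as a function of $Q$ and the other variables only. Let

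$$\Delta_l(Q)=\sum_{i\in F_l}\Big(\frac{\kappa u_i}2-M_i\Big)\frac{x_i(\lambda^{l,Q})}{\varphi_l}.$$

If $Q\subseteq S$, then $Q\cup S_{>l}\subseteq Q_{<l}\cup S_{\ge l}$, and so

$$\Psi_{l-1}(Q_{<l})\ \le\ G_{l-1}(\lambda^{l,Q})\ =\ G_l(\lambda^{l,Q})+\frac{2\varphi_l}\kappa\Delta_l(Q)\ \le\ \Psi_l(Q)+\frac{2\varphi_l}\kappa\Delta_l(Q).$$

Hence every $N\subseteq S$ satisfies

$$V(S)\le\Psi_L(N)+\sum_l\frac{2\varphi_l}\kappa\Delta_l(N_{\le l}).\tag{3}$$

*Bounding the errors.* Let $M$ be Poisson with mean $v$, and let $t\in[0,1]$. Then $\mathrm E[e^{t(v/2-M)}]=e^{v(t/2-1+e^{-t})}\le1$. Also $\mathrm E[Me^{t(v/2-M)}]=ve^{-t}\,\mathrm E[e^{t(v/2-M)}]\le v$. Conditioning on the variables outside $F_l$ and using $\mathbf 1[M_i\ge1]\le M_i$, we obtain

$$\mathrm E\big[\mathbf 1[Q\subseteq S]\,e^{\Delta_l(Q)}\big]\le\prod_{i\in Q}\kappa u_i\qquad\text{for each fixed }Q\subseteq F_{\le l}.$$

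Let $\delta=\varepsilon/16$. Multiplying by $\delta^{|Q|}$ and summing over $Q$ gives

$$\mathrm E\Big[\sum_{Q\subseteq S_{\le l}}\delta^{|Q|}e^{\Delta_l(Q)}\Big]\le e^{\delta\kappa u(F_{\le l})}.$$

Now let $N\subseteq S$ depend on the variables $M_i$ in any way. We keep only the term $Q=N_{\le l}$ and apply Jensen's inequality to get

$$\mathrm E[\Delta_l(N_{\le l})]\le\ln(1/\delta)\,\mathrm E|N_{\le l}|+\delta\kappa\,u(F_{\le l}).$$

For $i\in F_k$ we have $\sum_{l\ge k}\varphi_l\le4f_i$. So, with $\alpha=8\ln(1/\delta)/\kappa$, inequality (3) yields

$$\mathrm E[V(S)]\le\mathrm E\big[\Psi_L(N)+\alpha f(N)\big]+8\delta\,f\cdot u.\tag{4}$$

*Choosing $N$.* Let $h_d=\frac2\kappa\sum_iM_ia_{di}/u_i$, so that $\mathrm E[h_d]\le2$. Since $G_L(\lambda)\le\sum_d\lambda_d(h_d-\eta)$, we have

$$\Psi_L(N)\le\sum_{d:\,h_d>\eta}w_dh_d\,c(j_d,N).$$

Let $y_i=\min\big(1,\frac{2M_i}{\eta\kappa}\big)$, which has support $S$. If $h_d>\eta$, then $y(B_d)\ge1$, because $a_d\le u$ and $a_d$ is supported on $B_d$. By (2) we can choose $N\subseteq S$ with

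$$\Psi_L(N)+\alpha f(N)\le\rho\Big(\alpha f\cdot y+\sum_dw_dh_d\tau_d\Big).$$

As $\mathrm E[f\cdot y]\le\frac2\eta f\cdot u$ and $f\cdot u\le\gamma(\mathcal F)$, inequality (4) gives

$$\mathrm E[V(S)]\le\Big(\frac{16\rho\ln(1/\delta)}{\eta\kappa}+8\delta\Big)\gamma(\mathcal F)+2\rho\sum_dw_d\tau_d\le\varepsilon\gamma(\mathcal F)+\sum_dw_d\beta_d.\qquad■$$

**Theorem 5.2** *There is a randomized algorithm with expected polynomial running time that, given any FTFL instance over any matrix $c$, returns a feasible solution of expected cost at most $2^{24}\,\mathsf{gap}(c)$ times the optimum of (LP).*

**Proof :** Let $(x,y)$ be optimal for (LP). For each client $j$ and each $q\le r_j$, create a demand with radius $\tau_q(j,\hat y)$, requirement $q$, prices $w_jc_{ij}$ and budget $2\rho w_j\tau_q(j,\hat y)$. Scaling the prices and the budget of a demand together does not affect P3. So by Lemma 5.1, these demands are $\kappa$-samplable for all $\kappa\ge2^{16}\rho$.

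Run the algorithm of Section 4 on $\hat y$ for each power of two $\kappa$ between $1$ and $2^{17}n$. Assign each client to its $r_j$ cheapest open facilities, and return the best solution found. Every run is feasible, since no demand pays an infinite price. One run has $2^{16}\rho\le\kappa\le2^{17}\rho$. By Theorem 4.3 and Lemma 2.1, its expected cost is at most $2^{24}\rho\,f\cdot y+260\rho\sum_jw_jC_j$. ■

Here is a family of non-metric costs to which the theorem applies.

**Corollary 5.3** *Let $\sigma\ge1$, and suppose that the facilities can be ordered so that $c_{ij}\le\sigma\max(c_{ij'},c_{i'j'},c_{i'j})$ for all $j,j'$ whenever $i'\preceq i$. Then FTFL over $c$ has a randomized $O(1+\log\sigma)$-approximation.*

**Proof :** By Theorems 2.2 and 5.2 it suffices to find $(1,\sigma)$-backups. We use a standard primal-dual argument (compare [11, 12]). Let $\tau_j=\tau_1(j,y)$, ignore the clients with $\tau_j=\infty$, and let $B_j=\{i:c_{ij}\le\tau_j\}$. Call $i$ *tight* if $\sum_{j:i\in B_j}\alpha_j=f_i$. In nondecreasing order of $\tau_j$, raise $\alpha_j$ from zero until $B_j$ contains a tight facility.

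Then scan the tight facilities in decreasing order. Add a facility to $N$ unless it shares a ball $B_{j'}$ with $\alpha_{j'}>0$ with a facility already in $N$. We get $f(N)\le\sum_j\alpha_j\le f\cdot y$.

Let $i'\in B_j$ be tight at the end of the turn of $j$. If $i'\notin N$, then $i'$ shares such a ball $B_{j'}$ with some $i\in N$ satisfying $i'\preceq i$. Since $\alpha_{j'}>0$, client $j'$ was processed no later than $j$. Hence $c_{ij}\le\sigma\tau_j$. ■

For example, the condition holds with $\sigma=3^p$ for $c_{ij}=(\mathrm{dist}(i,j)/v_i)^p$, where dist is a metric, $p>0$, and the speeds $v_i>0$ are arbitrary. It still holds if each client refuses all facilities below a minimum speed of its own.

## 6 Guaranteed backups

We now prove the main result. Fix an integer $m\ge2^{31}\rho$, and let $\sigma=8^m$ and $\kappa=12m^2$.

**Lemma 6.1** *Give each demand the budget $0$, and the prices $g_{di}=0$ if $c_{ij_d}\le\sigma\tau_d$ and $g_{di}=\infty$ otherwise. Then every finite list of demands is $\kappa$-samplable.*

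**Proof :** Fix a weighting and let $s_i=1-e^{-\kappa u_i}$.

We may assume that all $s_i\le\frac12$. To arrange this, replace each facility by many identical copies, and divide $u_i$ and $a_{di}$ equally among them. Copying does not increase the gap, since a fractional solution can be moved to a cheapest copy of each facility and truncated at $1$. A rule for the copies gives a rule for the original facilities: average $\xi$ over the copies, and take the conditional expectation given the set of facilities that have a sampled copy.

We again use Lemma 3.1. Call $d$ *far* from $S$ if $c(j_d,S)>\sigma\tau_d$. Fix $\gamma$, and let $\lambda^S$ attain $V(S)$; it is supported on the demands far from $S$. Choose $\theta_i^S\in[0,1]$ so that

$$\theta_i^S\sum_d\lambda_d^Sa_{di}=\min\Big(\gamma_i,\sum_d\lambda_d^Sa_{di}\Big).\tag{5}$$

Then $V(S)=\sum_d\lambda_d^S\big(\sum_i\theta_i^Sa_{di}-\frac14\big)$. We must show that $\mathrm E[V(S)]\le\gamma(\mathcal F)/64$.

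*Step 1: a rule for every subset.* For each $U\subseteq\mathcal F$ we form an auxiliary weighting. Its vector $u$ equals $\frac1{2m}$ on $U$ and zero elsewhere. It has a demand $(d,Z)$ for every $d$ and every $Z\subseteq U\cap B_d$ with $|Z|\le2m$. This demand has the client and radius of $d$, and its vector equals $\frac1{2m}$ on $Z$ and zero elsewhere.

At rate $2m\ln2$, the sample for this weighting is a uniformly random subset $R$ of $U$. This rate is large enough for Lemma 5.1 with $\eta=2^{-5}$ and $\varepsilon=2^{-17}$. We fix the resulting rule and denote it by $\xi^U(R),z^U(R)$. By P2,

$$\mathrm E\big[\xi_i^U(R)\ \big|\ i\notin R\big]\le2^{-16}\qquad\text{for all }i\in U.\tag{6}$$

Suppose that $d$ is far from $U\setminus Z$. The event $R\cap Z=\emptyset$ has probability at least $4^{-m}$, and on this event $c(j_d,R)>\sigma\tau_d$. So P3 gives

$$\mathrm E\big[z_{d,Z}^U(R)\ \big|\ R\cap Z=\emptyset\big]\le2\rho\,4^m/\sigma\le2^{-5}.$$

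(If $\tau_d=0$, then P3 forces the left side to be zero.) Together with P1, this shows that

$$\mathrm E\Big[\sum_{i\in Z}\big(1-\xi_i^U(R)\big)\ \Big|\ R\cap Z=\emptyset\Big]\le\frac m8\qquad\text{whenever $d$ is far from }U\setminus Z.\tag{7}$$

*Step 2: planting.* Given $S$ and a demand $d$ far from $S$, we draw sets $Z\subseteq T\subseteq\mathcal F\setminus S$, independently across facilities. For $i\notin S$ the probabilities are

$$\Pr[i\in T]=\frac{s_i}{12m(1-s_i)},\qquad\Pr[i\in Z]=m\,a_{di}.$$

This is possible because the first quantity is at most $1$ and equals $(e^{\kappa u_i}-1)/(12m)\ge mu_i\ge ma_{di}$. Note that $a_d$ vanishes on $S$, since $d$ is far from $S$.

The law of $T$ given $S$ does not involve $d$, so it defines a joint law $P$ of $(S,T)$. This is a product law over the facilities. Under $P$, given the set $S\cup T$, each of its elements lies in $T$ independently with probability $p=1/(12m+1)$.

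Next we label each element of $S\cup T$ by $0$, $1$ or $2$:

- the elements of $S$ get independent uniform labels;
- the elements of $Z$ get label $1$;
- the elements of $T\setminus Z$ get label $0$.

For any labeling $\omega$, let $U$ be the set of elements with label $1$ or $2$, let $R$ be the set with label $2$, and put $H_i(\omega)=\xi_i^U(R)$. In the labeling just described, $U\setminus Z\subseteq S$, so $d$ is far from $U\setminus Z$. Moreover, given $U$, the set $R$ is a uniformly random subset of $U\setminus Z$. Thus (7) gives

$$\mathrm E_\omega\Big[\sum_{i\in Z}(1-H_i(\omega))\Big]\le\frac m8\qquad\text{if }|Z|\le2m.\tag{8}$$

Let $\mu$ be the finite measure that gives a tuple $(S,d,T,Z)$ the mass $\Pr[S]\,\lambda_d^S\,\Pr[T,Z\mid S,d]$ if $|Z|\le2m$, and mass zero otherwise. Define

$$J_i=\int\mathbf 1[i\in Z]\ \theta_i^S\ \mathrm E_\omega[H_i(\omega)]\ d\mu .$$

Given $S$, $d$ and the event $i\in Z$, the expected size of $Z\setminus\{i\}$ is at most $m$. So $|Z|\le2m$ with conditional probability at least $\frac12$, by Markov's inequality. This proves the first inequality below, and (8) proves the second:

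$$\frac m2\,\mathrm E\Big[\sum_d\lambda_d^S\sum_i\theta_i^Sa_{di}\Big]\ \le\ \int\sum_{i\in Z}\theta_i^S\,d\mu\ \le\ \frac m8\,\mathrm E|\lambda^S|+\sum_iJ_i .$$

Hence $\mathrm E[V(S)]\le\frac2m\sum_iJ_i$, and it remains to show that $J_i\le m\gamma_i/128$.

*Step 3: the second moment.* Fix $i$, and let $\mu_i$ be the measure $\mathbf 1[i\in Z]\,\theta_i^S\,\mu$. Under $\mu_i$, facility $i$ always has label $1$. From now on we omit $i$ from $T$ and $Z$, and we evaluate $H_i$ with the label of $i$ set to $1$.

Let $P'$ be the marginal of $P$ on $\mathcal F\setminus\{i\}$. The $\mu_i$-mass of a pair $(S,T)$ is at most

$$(1-s_i)\,P'(S,T)\cdot\theta_i^S\sum_d\lambda_d^S\,m\,a_{di}\ \le\ m\gamma_i\,P'(S,T),$$

where we used (5). Splitting according to $W=S\cup T$, we can therefore write $\mu_i=m\gamma_i\sum_WP'(W)\,\nu_W$. Here $\nu_W$ is a measure whose $T$-marginal is pointwise at most the law of a $p$-random subset of $W$.

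Fix $W$. For $Z\subseteq T\subseteq W$, let $Q_{T,Z}$ be the law of the labeling of $W$ from Step 2, with $S=W\setminus T$. Define

$$Q=\int Q_{T,Z}\,d\nu_W,\qquad Q^0=\int Q_{T,\emptyset}\,d\nu_W .$$

Thus $Q^0$ is what we get if we skip the planting. The average of $Q_{T,\emptyset}$ over a $p$-random subset $T$ is the product law $\Pi$ with marginals

$$\pi(0)=\frac{1-p}3+p,\qquad\pi(1)=\pi(2)=\frac{1-p}3 .$$

So $Q^0\le\Pi$ pointwise. Let $\Gamma=\pi(0)/\pi(1)=1+\frac1{4m}$. For measures $A,B$ on labelings of $W$, let $\langle A,B\rangle=\sum_\omega A(\omega)B(\omega)/\Pi(\omega)$. We claim that

$$\langle Q_{T,Z},Q_{T',Z'}\rangle\le\Gamma^{|Z\cup Z'|}\,\langle Q_{T,\emptyset},Q_{T',\emptyset}\rangle.\tag{9}$$

Both inner products factor over the elements of $W$, and their factors agree outside $Z\cup Z'$. By symmetry it suffices to compare the factors of an element of $Z$. There are three cases.

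| The element also lies in | Factor with planting | Factor without planting |
|---|---|---|
| $W\setminus T'$ | $1/(3\pi(1))$ | $1/(3\pi(0))$ |
| $Z'$ | $1/\pi(1)$ | $1/\pi(0)$ |
| $T'\setminus Z'$ | $0$ | $1/\pi(0)$ |

In each case the ratio is at most $\Gamma$, which proves (9). We integrate (9) against $\nu_W\times\nu_W$ and use $|Z\cup Z'|\le4m$ to obtain

$$\langle Q,Q\rangle\le\Gamma^{4m}\langle Q^0,Q^0\rangle\le e\,\langle\Pi,\Pi\rangle=e .$$

Under $\Pi$ the labels $1$ and $2$ are equally likely. So given $U$, which contains $i$, the set $R$ is a uniformly random subset of $U\setminus\{i\}$. By (6), $\mathrm E_\Pi[H_i^2]\le\mathrm E_\Pi[H_i]\le2^{-16}$. The Cauchy–Schwarz inequality now gives

$$\sum_\omega Q(\omega)H_i(\omega)\le\sqrt{\langle Q,Q\rangle\ \mathrm E_\Pi[H_i^2]}\le\frac{\sqrt e}{256}<\frac1{128}.$$

Averaging over $W$ shows that $J_i\le m\gamma_i/128$, as required. ■

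**Theorem 6.2** *Let $c$ be any matrix, let $\rho=\mathsf{gap}(c)$, and let $m\ge2^{31}\rho$ be an integer. For all $f\ge0$ and $y\in[0,1]^{\mathcal F}$ there is a set $O\subseteq\mathcal F$ such that*

$$f(O)\le1536\,m^2\,f\cdot y\qquad\text{and}\qquad c_q(j,O)\le8^m\,\tau_q(j,y)\quad\text{for all }j\in\mathcal D\text{ and }q\ge1 .$$

*Given $m$, such a set can be found in expected time polynomial in $m$ and the input size. For $m=\lceil2^{31}\rho\rceil$, the two factors are $O(\rho^2)$ and $2^{O(\rho)}$.*

**Proof :** For each $j$ and each $q\le n$ with $\tau_q(j,y)<\infty$, create a demand with this radius, with requirement $q$, and with the prices of Lemma 6.1. Run the algorithm of Section 4 with $\kappa=12m^2$. No demand pays an infinite price, so the output always satisfies $c_q(j,O)\le8^m\tau_q(j,y)$.

All budgets are zero, so Lemma 6.1 and Theorem 4.3 give $\mathrm E[f(O)]\le768m^2f\cdot y$. A run therefore meets the bound on the opening cost with probability at least $\frac12$, and we repeat until one does. ■

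Combining Theorems 2.2, 5.2 and 6.2 gives the following characterization.

**Corollary 6.3** *For any family of cost matrices the following are equivalent, where "bounded" means uniformly over the family.*

*(i) The integrality gap of UFL is bounded, over all opening costs and client weights.*

*(ii) The integrality gap of FTFL is bounded, over all opening costs, client weights and requirements.*

*(iii) The matrices have $(K,\sigma)$-backups with $K$ and $\sigma$ bounded.*

*(iv) For some bounded $K$ and $\sigma$, every $f\ge0$ and $y\in[0,1]^{\mathcal F}$ admit a set $O$ with $f(O)\le Kf\cdot y$ and $c_q(j,O)\le\sigma\tau_q(j,y)$ for all $j$ and $q$.*

## 7 The fault-tolerant $k$-median and $k$-center problems

Finally, we replace the opening costs by a bound of $k$ facilities. Exceeding this bound is unavoidable when comparing with the LP, as the example with $\sigma=\infty$ in Remark 2.3 shows. The *service cost* of client $j$ under $O$ is $\sum_{q\le r_j}c_q(j,O)$.

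**Theorem 7.1** *Let $\rho=\mathsf{gap}(c)$. Given an upper bound on $\rho$ that is tight within a constant factor, each of the following sets can be found in expected polynomial time.*

*(i) Suppose that each client has a finite radius $t_j$, and that some $k$ facilities include, for every $j$, at least $r_j$ facilities with $c_{ij}\le t_j$. Then we can find $O(\rho^2k)$ facilities that include, for every $j$, at least $r_j$ facilities with $c_{ij}\le2^{O(\rho)}t_j$.*

*(ii) Given a feasible solution $(x,y)$ of (LP) with $\sum_iy_i\le k$ and finite costs $C_j=\sum_ic_{ij}x_{ij}$, we can find $O(\rho^2k)$ facilities under which every client $j$ has service cost at most $2^{O(\rho)}C_j$.*

*(iii) In the setting of (ii), we can also find $O(\rho k)$ facilities under which the total weighted service cost is $O(\rho)\sum_jw_jC_j$.*

**Proof :** For (i), use linear programming to find $y\in[0,1]^{\mathcal F}$ with $y(\mathcal F)\le k$ and $\tau_{r_j}(j,y)\le t_j$ for all $j$. Then apply Theorem 6.2 with unit opening costs. For (ii), apply the same theorem to $\hat y$ and use Lemma 2.1.

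For (iii), let $C=\sum_jw_jC_j$. If $C=0$, replace it by a positive number so small that $2^{26}nC$ is less than every positive $w_jc_{ij}$. Apply Theorem 5.2 with all $f_i=C/k$. The LP optimum is at most $2C$, so with probability at least $\frac12$ the solution costs at most $2^{26}\rho C$. This bounds both the number of facilities and the service cost. We repeat until the cost meets this bound, with the given estimate, capped at $n$, in place of $\rho$. ■

Part (i) is a bicriteria guarantee for fault-tolerant $k$-center with client-specific radii, and part (iii) is one for fault-tolerant $k$-median. Part (ii) bounds every monotone norm of the service costs at once.
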